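\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}
\newcommand{\zb}{\overline{z}}
\newcommand{\rsub}{\widehat{\partial}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Kurdyka-{\L}ojasiewicz Property\\ of Zero-Norm Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of Wu, Pan and Bi on zero-norm regularized or constrained problems. It states that the objective has the Kurdyka-{\L}ojasiewicz property of exponent $1/2$ if its other terms together have this property on every coordinate subspace and three further conditions hold: continuity, subdifferential regularity and a sum rule. We give one short proof for both models. It uses only the definitions, lower semicontinuity and the fact that there are finitely many supports. No subdifferential is computed, and none of the three further conditions is needed.
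\end{abstract}

\noindent\textbf{Keywords} KL property of exponent $1/2$ $\cdot$ zero-norm $\cdot$ regular subgradient

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 49J52

\section{Introduction}\label{sec1}

The Kurdyka-{\L}ojasiewicz (KL) property bounds the subgradients of a function from below in terms of its values. It underlies much of the convergence theory of descent methods for nonconvex nonsmooth problems \cite{ABRS10,ABS13}, and the exponent $1/2$ leads to linear rates. Since exponents are hard to compute directly, one tries to deduce them from those of simpler functions. Li and Pong \cite{LP18} gave rules of this kind, including one for finite minima, which Yu, Li and Pong \cite{YLP22} extended to inf-projections.

Several other results deduce the exponent of a function from those of its restrictions. Wu, Pan and Bi \cite{WPB21} did so for zero-norm composite functions, by restricting to coordinate subspaces. Later, Wu, Pan and Yang \cite{WPY23} treated $\ell_q$-regularized functions, Lewis and Tian \cite{LT22} treated restrictions to identifiable sets, and Chen, Pan and Qi \cite{CPQ26} treated piecewise linear-quadratic functions on the sphere. In this paper we return to the theorem of \cite{WPB21} and prove it directly from the definitions, under fewer hypotheses.

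\section{Model and Main Contribution}\label{sec2}

The data are a smooth $f:\R^p\to\R$ and a proper lower semicontinuous (lsc) $\theta:\R^p\to\,]-\infty,\infty]$. With $g:=f+\theta$, the model is
\begin{equation}\label{model}
 \min_{x\in\R^p}\big\{\Theta(x):=g(x)+h(x)\big\},
 \qquad h=\nu\|\cdot\|_0\quad\text{or}\quad h=\delta_\Omega .
\end{equation}
Here $\nu>0$, the zero-norm $\|x\|_0$ counts the nonzero entries of $x$, and $\delta_\Omega$ is the indicator function of $\Omega:=\{x:\|x\|_0\le\kappa\}$, where $\kappa$ is a positive integer. For $I\subseteq\{1,\ldots,p\}$, let $E_I$ consist of the columns of the identity matrix indexed by $I$, and put
\[
 g_I(z):=g(E_Iz)\quad\text{for } z\in\R^{|I|}.
\]
The main result of Wu, Pan and Bi \cite[Theorems 4.1 and 4.2]{WPB21} is that, for either $h$, the function $\Theta$ has the KL property of exponent $1/2$ at all its critical points under four conditions:
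\begin{itemize}
 \item[(i)] continuity of $\theta$ relative to $\dom\partial\theta$;
 \item[(ii)] subdifferential regularity of $\theta$ on $\dom\partial\theta$;
 \item[(iii)] the sum rule $\partial(\theta+h)\subseteq\partial\theta+\partial h$ on $\dom\partial\theta$;
 \item[(iv)] each $g_I$ is a KL function of exponent $1/2$.
\end{itemize}

Our contribution is a short proof of this result that uses (iv) alone. The original proof splits a limiting subgradient of $\Theta$ by (iii), inserts explicit formulas for $\partial\|\cdot\|_0$ and for the normal cone to $\Omega$, and reaches $\partial g_I$ through (ii) and a chain rule. It treats separately the penalty, where (i) is used to fix the support, and the constraint at points with $\|x\|_0=\kappa$ and with $\|x\|_0<\kappa$. Two observations replace all of this. First, a failure of the KL inequality can always be witnessed by \emph{regular} subgradients, and these restrict to a subspace by their very definition. Second, if the sum of two lsc functions converges along a sequence to its finite value at the limit point, then so does each summand.

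One could also write $\Theta$ as a minimum of finitely many functions, one for each coordinate subspace, and appeal to a general rule; a special case is noted in \cite[Section 2]{WPB21}. The rule \cite[Theorem 3.1]{LP18} asks for continuity of $\Theta$ on $\dom\partial\Theta$, which the penalty usually destroys. The rule \cite[Theorem 3.1]{YLP22} needs no continuity and so offers another route. That route requires the inf-projection theorem, with the subdifferential estimate for marginal functions behind it, a transfer of the KL property from $\R^{|I|}$ to $\R^p$, and attention to active pieces whose subdifferential may be empty. The proof below needs none of these steps.

The devices we use have precedents. Restricting subgradients to the pieces of a partition is the idea of the projection formula of Bolte, Daniilidis, Lewis and Shiota \cite[Proposition 4]{BDLS07}. It appears with regular subgradients and finitely many cells in \cite[Proposition 3.1 and Lemma 3.2]{CPQ26}. In both works the function is smooth on each piece, which $g$ need not be. The analogous fact that restriction cannot increase the slope is used in \cite[Theorem 3.6]{LT22}, and a sequential form of the KL property is given in \cite[Theorem 2.1]{LMY23}. The reduction to the functions $g_I$ is due to \cite{WPB21}.

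\section{Notation and Preliminaries}\label{sec3}

The norm $\|\cdot\|$ is Euclidean, $\supp(x):=\{i:x_i\ne0\}$, and $x_I$ is the subvector of $x$ indexed by $I$. Thus $x=E_Ix_I$ whenever $x$ vanishes outside $I$. Moreover, $\|E_Iz\|=\|z\|$ and $\langle v,E_Iz\rangle=\langle v_I,z\rangle$. The indicator function $\delta_C$ equals $0$ on $C$ and $\infty$ elsewhere.

The function $g$ is lsc. Both choices of $h$ depend only on $\supp(x)$. Both are lsc, because $\supp(x')\supseteq\supp(x)$ for all $x'$ near $x$. We use nothing else about the model \eqref{model}.

\subsection{Generalized Subdifferentials}

Let $\psi:\R^n\to\,]-\infty,\infty]$. The following notions are standard \cite[Definition 8.3]{RW98}.

\begin{definition}\label{def-sub}
Suppose that $\psi(x)$ is finite. A vector $v$ is a regular subgradient of $\psi$ at $x$, written $v\in\rsub\psi(x)$, if
\[
 \psi(x')-\psi(x)\ge\langle v,x'-x\rangle+o(\|x'-x\|)\quad\text{as } x'\to x.
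\]
It is a limiting subgradient, written $v\in\partial\psi(x)$, if $(x,\psi(x),v)$ is a limit of triples $(x',\psi(x'),v')$ with $v'\in\rsub\psi(x')$. Both sets are empty where $\psi(x)=\infty$.
\end{definition}

In particular, $\rsub\psi(x)\subseteq\partial\psi(x)$. We write $\dom\partial\psi:=\{x:\partial\psi(x)\neq\emptyset\}$ and call $x$ critical if $0\in\partial\psi(x)$.

\subsection{Kurdyka-{\L}ojasiewicz Property}

\begin{definition}\label{def-KL}
The function $\psi$ has the KL property of exponent $1/2$ at $\xb\in\dom\partial\psi$ if there is $\varepsilon>0$ such that
\begin{equation}\label{KL}
 \|v\|^2\ge\varepsilon\,\big(\psi(x)-\psi(\xb)\big)
\end{equation}
whenever $\|x-\xb\|<\varepsilon$, $\,0<\psi(x)-\psi(\xb)<\varepsilon$ and $v\in\partial\psi(x)$. A proper $\psi$ with this property throughout $\dom\partial\psi$ is a KL function of exponent $1/2$.
\end{definition}

The usual formulation, used in \cite{WPB21}, asks for $c,\delta,\eta>0$ such that $\dist(0,\partial\psi(x))\ge c\sqrt{\psi(x)-\psi(\xb)}$ when $\|x-\xb\|<\delta$ and $0<\psi(x)-\psi(\xb)<\eta$. We have only merged the constants into $\varepsilon=\min(c^2,\delta,\eta)$.

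\section{Kurdyka-{\L}ojasiewicz Property of Exponent 1/2 of \texorpdfstring{$\Theta$}{Theta}}\label{sec4}

Of the four conditions in Section \ref{sec2} we keep only the last.

\begin{assumption}\label{ass}
For every nonempty $I\subseteq\{1,\ldots,p\}$, either $g_I\equiv\infty$ or $g_I$ is a KL function of exponent $1/2$.
\end{assumption}

The following theorem therefore contains both \cite[Theorem 4.1]{WPB21} and \cite[Theorem 4.2]{WPB21}.

\begin{theorem}\label{main}
Let $h=\nu\|\cdot\|_0$ or $h=\delta_\Omega$. Under Assumption \ref{ass}, $\Theta$ has the KL property of exponent $1/2$ at every point of $\dom\partial\Theta$, and in particular at every critical point.
\end{theorem}

\begin{proof}
Suppose that the property fails at $\xb\in\dom\partial\Theta$. Taking $\varepsilon=1/k$ in Definition \ref{def-KL} for $k=1,2,\ldots$, we obtain $x^k$ and $v^k\in\partial\Theta(x^k)$ with
\begin{equation}\label{bad}
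 \|x^k-\xb\|<1/k\quad\text{and}\quad k\|v^k\|^2<\Theta(x^k)-\Theta(\xb)<1/k .
\end{equation}
These inequalities are strict, so they survive a small change of the triple $(x^k,\Theta(x^k),v^k)$. By Definition \ref{def-sub}, we may thus assume that $v^k\in\rsub\Theta(x^k)$.

Infinitely many $x^k$ share one support $I$; from now on $k$ runs over these indices only. The limit $\xb$ vanishes outside $I$, and $I\ne\emptyset$ because $x^k\ne\xb$. The values $h(x^k)$ all equal one real number $a$. Since $h$ and $g$ are lsc,
\[
 h(\xb)\le a=\Theta(\xb)-\lim_{k}g(x^k)\le\Theta(\xb)-g(\xb)=h(\xb).
\]
So $h(x^k)=h(\xb)$, and $h$ cancels in \eqref{bad}. As $\|v^k_I\|\le\|v^k\|$, we get
\begin{equation}\label{badI}
 \|x^k_I-\xb_I\|<1/k\quad\text{and}\quad k\|v^k_I\|^2<g_I(x^k_I)-g_I(\xb_I)<1/k .
\end{equation}

For fixed $k$ and $z$ near $x^k_I$, the vector $E_Iz$ still has support $I$, so $h$ cancels again:
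\[
 g_I(z)-g_I(x^k_I)=\Theta(E_Iz)-\Theta(x^k)\ge\langle v^k_I,z-x^k_I\rangle+o(\|z-x^k_I\|).
\]
That is, $v^k_I\in\rsub g_I(x^k_I)$. Letting $k\to\infty$ in \eqref{badI} now gives $0\in\partial g_I(\xb_I)$. By Assumption \ref{ass}, $g_I$ satisfies \eqref{KL} at $\xb_I$ with some $\varepsilon>0$. This contradicts \eqref{badI} once $k>1/\varepsilon$.
\end{proof}

To apply the theorem one has only to examine the functions $g_I$. In particular, the sum rules \cite[Propositions 3.1 and 3.2]{WPB21}, which serve to verify (iii), are no longer required. We give two examples. The first is the sparse eigenvalue model of \cite[Example 4.1]{WPB21}. For it, Assumption \ref{ass} is known from \cite{LSW19} and \cite[Appendix B]{WPB21}; see also the spectral estimate in \cite[Proposition 3.4]{CPQ26}. We check it by the classical argument for the Kato--Temple inequality \cite{Kato49}.

\begin{example}\label{ex1}
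Let $f(x)=x^{\top}Ax$ with $A$ symmetric, and let $\theta$ be the indicator function of the unit sphere. Fix a nonempty $I$ and a unit vector $\zb\in\R^{|I|}$, and put $H:=E_I^{\top}AE_I$ and $\lambda:=g_I(\zb)$. Choose $\gamma>0$ so that $H$ has no eigenvalue in $]\lambda,\lambda+2\gamma[$. Then $(H-\lambda E)(H-(\lambda+2\gamma)E)$ is positive semidefinite, where $E$ is the identity matrix. Evaluating its quadratic form at a unit vector $z$, and writing $\rho:=g_I(z)=z^{\top}Hz$, gives
\[
 \|Hz-\rho z\|^2\ge(\rho-\lambda)(\lambda+2\gamma-\rho).
\]
The normal cone to the sphere at $z$ is $\R z$, so $\partial g_I(z)=2Hz+\R z$ by \cite[Exercises 8.8 and 8.14]{RW98}. Hence, whenever $\lambda<\rho<\lambda+\gamma$,
\[
 \dist(0,\partial g_I(z))^2=4\|Hz-\rho z\|^2\ge4\gamma\big(g_I(z)-g_I(\zb)\big).
\]
Thus Assumption \ref{ass} holds, and Theorem \ref{main} applies for both choices of $h$.
\end{example}

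The second example shows that Theorem \ref{main} covers problems outside conditions (i)--(iv).

\begin{example}\label{ex2}
Let $f$ be strongly convex with modulus $\mu>0$, and let $\theta$ be any proper lsc convex function. Each proper $g_I$ is strongly convex with the same modulus. So, for $v\in\partial g_I(z)$ and $\zb\in\dom\partial g_I$,
\[
 g_I(z)-g_I(\zb)\le\langle v,z-\zb\rangle-\frac{\mu}{2}\|z-\zb\|^2\le\frac{\|v\|^2}{2\mu},
\]
and Assumption \ref{ass} holds.

Condition (iii) can fail in this class. Take $p=2$, $\kappa=1$ and $\theta=\delta_C$, where $C$ is the closed unit disk centered at $(1,1)$, and let $\xb=(1,0)$. All other points of $C$ near $\xb$ have two nonzero entries, so $\partial(\theta+h)(\xb)=\R^2$ for either $h$. On the other hand, $\partial\theta(\xb)=\{0\}\times\,]-\infty,0]$, and $h$ does not depend on $x_1$ near $\xb$. Hence $\partial\theta(\xb)+\partial h(\xb)\subseteq\{0\}\times\R$.
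\end{example}

\begin{remark}\label{rem}
(a) Theorem \ref{main} holds for every proper lsc $h$ that depends only on the sign vector of $x$. In the proof, select infinitely many $x^k$ with a common sign vector; then $E_Iz$ has that sign vector for $z$ near $x^k_I$, and nothing else changes. This covers the nonnegative variant $h+\delta_{\R^p_+}$ of \cite[Remark 4.1]{WPB21}, again without a sum rule, as well as weighted and group zero-norms.

(b) The exponent $1/2$ may be replaced by any $\alpha\in\,]0,1[$ in both the assumption and the theorem. It suffices to replace the power $2$ by $1/\alpha$ in \eqref{KL}, \eqref{bad} and \eqref{badI}.
\end{remark}

\section{Conclusions}\label{sec5}

A sequence of regular subgradients that violates the KL inequality for $\Theta$ restricts, along a subsequence of constant support, to one that violates it for some $g_I$. This proves both theorems of Wu, Pan and Bi at once, without their continuity, regularity and sum rule conditions. For a concrete model, only the exponent of $f+\theta$ on coordinate subspaces remains to be checked.

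\end{document}
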